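\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}

\title{Saturated control of multi-inventory systems with ellipsoidal
bounds: a short proof via the demand norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a system of buffers whose demands and controls are confined to
ellipsoids. A theorem of Bauso, Giarr\'e and Pesenti states that, if the
system is stabilizable and the gain satisfies an eigenvalue bound, a
saturated linear feedback makes every trajectory converge to a prescribed
ellipsoid. We prove it with one scalar differential inequality for the
norm whose unit ball is the demand set. The proof does not need the target
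to lie in the unsaturated region, which the original argument assumes.
Both hypotheses are also shown to be necessary for this feedback. For
controls in a box, we give a direct proof of the authors' vertex criterion
on a given ellipsoid of initial states, and a counterexample to the
eigenspace variant stated in their preprint.
\end{abstract}

\section{Introduction}

In a multi-inventory system, each buffer accumulates the difference between
a controlled flow and an unknown demand. A persistent demand prevents a
continuous feedback from holding the buffers at their nominal levels. One
therefore asks only that they approach a given target set, a goal known as
$\varepsilon$-stabilization. Its feasibility is studied in~\cite{BRU97},
and saturated feedbacks for such systems in~\cite{BBP06,BBGP13}.

Bauso, Giarr\'e and Pesenti~\cite{BGP07} treat ellipsoidal demands and
targets. Their main theorem \cite[Theorem~4]{BGP07} solves the problem,
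from every initial state, for stabilizable systems with ellipsoidal control
bounds. Its proof uses the quadratic form $V$ of the target as a Lyapunov
function. It passes through a quartic characterization of $\dot V<0$, two
lemmas reducing this to an eigenvalue bound, and a separate analysis of
the saturated region. The Karush--Kuhn--Tucker conditions are applied
three times. The proof also assumes that the control is unsaturated on the
whole target, which does not follow from the hypotheses. We know of no
simpler proof in the literature. Our numbering and comments refer to the
arXiv text; we have not compared it with the journal version~\cite{BGP10}.

Our main contribution is a proof of this theorem in a few lines. We measure
the state in the norm whose unit ball is the demand set. Its size $r$ then
satisfies
\[
\dot r\le 1-\min\{kr,\,1/\rho\},
\]
where $k>0$ is the gain and $\rho$ is a constant that is less than one
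exactly when the system is stabilizable. This inequality follows from
Cauchy--Schwarz and covers saturated and unsaturated states at once. The
target enters only in the last line of the proof. As a result we also
cover targets for which $V$ is not a Lyapunov function.

The tools are classical: see~\cite{CL81} for ultimate boundedness under
saturated feedback and~\cite{B99} for Lyapunov functions induced by convex
sets. The closest earlier idea is in~\cite{BGP07} itself. After Lemma~2
there, it is observed that the \emph{unconstrained} linear loop converges
to a scaled demand ellipsoid, which lies in every target satisfying the
eigenvalue bound. We work with that ellipsoid from the start, in the
saturated loop. For completeness we also treat the two results
of~\cite{BGP07} on box constraints. We prove its Theorem~6 by a standard
argument, using the saturation model of~\cite{GT01} and an invariant
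ellipsoid estimate as in~\cite{BEFB,HLC02}. We show that its Theorem~5,
from which Theorem~6 is deduced there, is false as stated.

Section~\ref{sec:pf} fixes the model, and Section~\ref{sec:nsc} expresses
stabilizability through $\rho$. Section~\ref{sec:ec} proves the main
theorem and its converse. Section~\ref{sec:pc} deals with box constraints,
and Section~\ref{sec:c} concludes.

\section{Problem Formulation}\label{sec:pf}

The buffer levels $x\in\R^n$ evolve according to
\begin{equation}\label{eq:sys}
\dot x(t)=Bu(t)-w(t),
\end{equation}
where $B\in\R^{n\times m}$ has rank $n$. Let $R_w$, $R_u$ and $P$ be
symmetric positive definite matrices, and write
\[
\|x\|=\sqrt{x^TR_wx},\qquad \|u\|_{\U}=\sqrt{u^TR_uu},\qquad V(x)=x^TPx .
\]
A \emph{demand} is any measurable function with values in
$\W=\{w:\|w\|\le1\}$. The control takes values in
$\U=\{u:\|u\|_{\U}\le1\}$ in the \emph{ellipsoidal case}, and in
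$\U=\{u:u^-\le u\le u^+\}$, with $u^-\le0\le u^+$, in the \emph{polytopic
case}. The target is $\Pi=\{x:V(x)\le1\}$.

\begin{problem}
Determine when a saturated linear feedback \emph{drives the state to
$\Pi$}, that is, when $\limsup_{t\to\infty}V(x(t))\le1$ for every demand.
\end{problem}

This is the convergence to $\Pi$ addressed by the Lyapunov arguments
of~\cite{BGP07}. Entry into $\Pi$ in finite time is settled by
Theorem~\ref{th:main} and Remark~\ref{rem:time}.

The feedbacks below are globally Lipschitz, so trajectories are unique,
locally absolutely continuous and defined for all $t\ge0$. We integrate
differential inequalities in the usual way. Let $f$ be locally absolutely
continuous, $a<b\le\infty$ and $f(0)<b$. If $\dot f\le-c<0$ at almost every
time when $a<f<b$, then
\begin{equation}\label{eq:drift}
f(t)\le\max\{a,\,f(0)-ct\}\qquad(t\ge0).
\end{equation}
Indeed, $f$ cannot cross any level of $(a,b)$ upwards. So if $f(t)>a$,
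then $f$ lies in $(a,b)$ throughout $[0,t]$, and we integrate.

\begin{example}\label{ex:one}
As in~\cite{BGP07}, let one buffer be fed by two arcs, so that
$B=[1\ \ 1]$. With $R_w=P=1$ and $R_u=I$, the constraints are $|w|\le1$
and $u_1^2+u_2^2\le1$, and the target is $[-1,1]$.
\end{example}

\section{The stabilizability condition}\label{sec:nsc}

The system is called \emph{stabilizable} if
\begin{equation}\label{eq:stab}
\text{every $w\in\W$ equals $Bu$ for some $u$ in the interior of $\U$.}
\end{equation}
This is the admissibility condition of \cite[Section~3]{BGP07}, taken there
from~\cite{BRU97}. In the ellipsoidal case, put
\begin{equation}\label{eq:H}
H=R_u^{-1}B^T(BR_u^{-1}B^T)^{-1},\qquad \rho=\max_{w\in\W}\|Hw\|_{\U}.
\end{equation}
Then $BH=I$, $\rho>0$, and $\|Hx\|_{\U}\le\rho\|x\|$ for all $x$.

\begin{lemma}\label{lem:rho}
In the ellipsoidal case, \eqref{eq:stab} holds if and only if $\rho<1$.
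\end{lemma}

\begin{proof}
The solutions of $Bu=w$ are $u=Hw+z$ with $Bz=0$. For such $z$ we have
$z^TR_uH=0$, so $\|u\|_{\U}^2=\|Hw\|_{\U}^2+\|z\|_{\U}^2$. Thus
\eqref{eq:stab} says that $\|Hw\|_{\U}<1$ on the compact set $\W$.
\end{proof}

The proof shows that $Hw$ is the solution of $Bu=w$ of least norm. Hence
$H$ is the matrix constructed in \cite[(11)]{BGP07}. In
Example~\ref{ex:one}, $H=[\frac12\ \ \frac12]^T$ and $\rho=1/\sqrt2$.

\section{Ellipsoidal constraints}\label{sec:ec}

Fix a gain $k>0$. The feedback \cite[(19)]{BGP07} equals $-kHx$ when this
vector lies in $\U$, and rescales it to the boundary of $\U$ otherwise. In
one formula,
\begin{equation}\label{eq:fb}
u(x)=-g(x)Hx,\qquad g(x)=\min\Big\{k,\frac1{\|Hx\|_{\U}}\Big\},
\end{equation}
with $g(0)=k$. The next result is \cite[Theorem~4]{BGP07}. We make explicit
the admissibility condition~\eqref{eq:stab}, which that statement leaves
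implicit. By Theorem~\ref{th:conv}, it cannot be omitted.

\begin{theorem}\label{th:main}
In the ellipsoidal case, assume \eqref{eq:stab}, and let $k>0$ satisfy
\begin{equation}\label{eq:gain}
k^2\ge\lambda:=\lambda_{\max}(R_w^{-1}P).
\end{equation}
Then the feedback \eqref{eq:fb} drives the state to $\Pi$ from every
$x(0)\in\R^n$. If \eqref{eq:gain} is strict, every trajectory lies in $\Pi$
from some finite time on.
\end{theorem}

\begin{proof}
Since $BH=I$, the closed loop is $\dot x=-g(x)x-w$. Put $r=\|x\|$. By
Cauchy--Schwarz, at almost every time when $r>0$,
\[
r\dot r=x^TR_w\dot x=-g(x)r^2-x^TR_ww\le-g(x)r^2+r .
\]
Dividing by $r$ and using $\|Hx\|_{\U}\le\rho r$ gives
\begin{equation}\label{eq:key}
\dot r\le1-\min\{kr,\,1/\rho\}.
\end{equation}
Take any $a>1/k$. As $\rho<1$ by Lemma~\ref{lem:rho}, the number
$c=\min\{ka,1/\rho\}-1$ is positive, and $\dot r\le-c$ while $r>a$. By
\eqref{eq:drift}, $r(t)\le a$ for all $t\ge r(0)/c$. Hence
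$\limsup r(t)\le1/k$. Finally $V(x)\le\lambda\|x\|^2$, so
$\limsup V(x(t))\le\lambda/k^2$, which gives both claims.
\end{proof}

This completes the proof of the main theorem. No upper bound on $k$ was
needed. The rest of the section shows that the statement is sharp and
compares the two choices of Lyapunov function.

\begin{theorem}\label{th:conv}
In the ellipsoidal case, let $k>0$. If the feedback \eqref{eq:fb} drives
the state to $\Pi$ from every initial state, then \eqref{eq:stab} and
\eqref{eq:gain} hold.
\end{theorem}

\begin{proof}
A point $x$ with $g(x)\|x\|\le1$ is an equilibrium under the constant
demand $w=-g(x)x$, so it must belong to $\Pi$. This applies to every $x$
with $\|x\|\le1/k$, which gives \eqref{eq:gain}. Now choose $v$ with
$\|v\|=1$ and $\|Hv\|_{\U}=\rho$. On the line $\R v$ we have
$g(x)\|x\|\le1/\rho$. Since $\Pi$ contains no line, $\rho<1$.
\end{proof}

\begin{remark}\label{rem:time}
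If \eqref{eq:stab} holds and $k^2=\lambda$, convergence cannot be improved
to entry in finite time. Choose $v$ with $\|v\|=1$ and $V(v)=k^2$, and let
$0<\delta\le1/\rho-1$. Under the demand $w=-v$, the curve
$x(t)=(1+\delta e^{-kt})v/k$ is an unsaturated trajectory with $V(x(t))>1$
for all $t$.
\end{remark}

\begin{remark}
The argument in~\cite{BGP07} additionally uses $k\|Hx\|_{\U}<1$ on $\Pi$,
and obtains $\dot V<0$ outside $\Pi$. This too follows from
\eqref{eq:key}. Replace $R_w$ by $P/k^2$. By \eqref{eq:gain} this only
enlarges $\W$, and the additional assumption says that the new $\rho$ is
still less than one. Now $kr=\sqrt V$, so the right side of \eqref{eq:key}
is negative when $V>1$.
\end{remark}

\begin{example}
Without that assumption, $V$ may increase outside $\Pi$. Take $n=m=2$,
$B=R_w=I$, $R_u=I/4$, $k=1$ and $P=\operatorname{diag}(1,1/100)$. Then
$H=I$, $\rho=1/2$ and $\lambda=1$, so Theorem~\ref{th:main} applies. At
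$x=(1,3)^T$ with $w=(-1,0)^T$, however,
\[
V=1.09,\qquad g=2/\sqrt{10},\qquad \tfrac12\dot V=1-2.18/\sqrt{10}>0 .
\]
Thus the full theorem cannot be proved by showing that $V$ decreases
outside the target.
\end{example}

\section{Polytopic constraints}\label{sec:pc}

Now let $H$ be any right inverse of $B$, let $k>0$, and let $u_i(x)$ be the
point of $[u_i^-,u_i^+]$ nearest to $-k(Hx)_i$. Following
\cite{GT01,BGP07}, write
\begin{equation}\label{eq:box}
u_i(x)=-k\,\theta_i(x)(Hx)_i,\qquad 0\le\theta_i(x)\le1,
\end{equation}
with $\theta_i(x)=1$ when $(Hx)_i=0$. Fix $\xi\ge1$, and let
$\underline\theta_i\ge0$ be a lower bound for $\theta_i$ on
$\Sigma=\{x:V(x)\le\xi\}$. Put $Q=P^{-1}$. For $\alpha>0$ and each vertex
$\gamma$ of the box $\prod_i[\underline\theta_i,1]$, define
\[
A_\gamma=-kB\operatorname{diag}(\gamma)H,\qquad
M_\gamma=QA_\gamma^T+A_\gamma Q+\alpha Q+\alpha^{-1}R_w^{-1}.
\]
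The following is \cite[Theorem~6]{BGP07}. We read the index range $2^n$
printed in Theorems~5 and~6 there as $2^m$, the number of vertices.

\begin{theorem}\label{th:box}
In the polytopic case, suppose that for some $\alpha>0$ every $M_\gamma$ is
negative definite. Then, under the feedback \eqref{eq:box} and any demand,
every trajectory starting in $\Sigma$ stays in $\Sigma$ and lies in the
interior of $\Pi$ from some finite time on.
\end{theorem}

\begin{proof}
Fix $x\in\Sigma$ and $w\in\W$, and put $y=Px$. A linear function of
$\theta$ attains its maximum over a box at a vertex, so
$y^TBu(x)\le y^TA_\gamma x$ for some $\gamma$. Expanding
$\|\alpha w+R_w^{-1}y\|^2\ge0$ gives
$-2y^Tw\le\alpha^{-1}y^TR_w^{-1}y+\alpha$. Therefore
\[
\dot V=2y^T(Bu(x)-w)\le y^TM_\gamma y+\alpha(1-V(x)).
\]
So the continuous function $2x^TP(Bu(x)-w)$ is negative on the compact set
$\{1\le V\le\xi\}\times\W$. It is then at most some $-c<0$ on
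$\{a\le V\le b\}\times\W$, for suitable $a<1$ and $b>\xi$. Apply
\eqref{eq:drift} to $V(x(t))$.
\end{proof}

Theorem~5 of~\cite{BGP07} asserts convergence under a weaker condition. It
asks only that each set $X_\gamma=\{x:\theta(x)=\gamma\}$ lie in the span
of the eigenvectors of $M_\gamma$ with negative eigenvalues. This condition
is not sufficient.

\begin{example}
Take $B=[1\ \ 1]$, $H=[-1\ \ 2]^T$, $k=1$, and
\[
\U=[-1,3]\times[-6,6],\quad \W=[-3,3],\quad \Pi=[-6,6],\quad
\Sigma=[-8,8].
\]
Condition \eqref{eq:stab} holds, as $B\U=[-7,9]$. The minima of $\theta_1$
and $\theta_2$ on $\Sigma$ are $1/8$ and $3/8$. Here $Q=36$, $R_w^{-1}=9$
and $A_\gamma=\gamma_1-2\gamma_2$. With $\alpha=1/2$ we get
$M_\gamma=72A_\gamma+36$, that is,
\[
\begin{array}{c|cccc}
\gamma&(1,1)&(1/8,1)&(1/8,3/8)&(1,3/8)\\ \hline
M_\gamma&-36&-99&-9&54
\end{array}
\]
At the first three vertices the span is all of $\R$. At the fourth,
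$X_\gamma$ is empty, because $\theta_1(x)=1$ forces $-1\le x\le3$ and hence
$\theta_2(x)=1$. So the weaker condition holds. It holds equally if
$X_\gamma$ is taken to specify only which controls saturate. Yet at $x=8$
the control is $(3,-6)^T$, and the constant demand $w=-3$ keeps the state
at $8\notin\Pi$ forever.
\end{example}

\section{Conclusions and future works}\label{sec:c}

With ellipsoidal constraints, saturation changes only a scalar gain, and
the demand norm reduces the closed loop to the single
inequality~\eqref{eq:key}. For $k>0$, the feedback \eqref{eq:fb} drives
every initial state to $\Pi$ exactly when the system is stabilizable and
$k^2\ge\lambda_{\max}(R_w^{-1}P)$.

With box constraints, saturation can also change the direction of the net
flow, and Theorem~\ref{th:box} gives only a sufficient condition on a
bounded set of initial states. We leave open whether a comparably simple
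exact criterion exists for that feedback.

\end{document}
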